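\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{hyperref}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ad}{\mathrm{Ad}}
\allowdisplaybreaks

\begin{document}

\title{Entanglement-Assisted Covert Communication Through Relays: Iterated Logarithms for Qubit Depolarizing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zlotnick, Bash, and Pereg showed that entanglement assistance raises the covert throughput of a qubit depolarizing channel, whose warden holds a specified qubit of the environment, from order $\sqrt n$ to order $\sqrt n\log n$. We ask how much of this gain survives relaying. We study a one-way line of a fixed number $h$ of such links, whose nodes share a secret key and may perform arbitrary local quantum operations. If each node shares unlimited entanglement with the destination, and with no one else, then the optimal throughput has order $\sqrt n\log^{(h)}n$, where $\log^{(h)}$ is the $h$-fold iterated logarithm. We find the exact constant in the limit of small error. Thus, one relay reduces the throughput to order $\sqrt n\log\log n$, although every cut of the network supports order $\sqrt n\log n$. If even one node holds no entanglement, the square root law returns, whatever the other nodes share. The converse proofs replace each link by a measurement and apply hypercontractivity.
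\end{abstract}

\section{Introduction}
A transmission is \emph{covert} if a warden cannot tell whether it has taken place. On typical channels this requirement leads to the square root law (SRL): $n$ channel uses carry on the order of $\sqrt n$ bits. The law holds for classical channels \cite{BGT,Bloch,WWZ} and for classical-quantum channels \cite{Bullock,Wang}.

Pre-shared entanglement can raise the order to $\sqrt n\log n$. This was first found for bosonic channels \cite{SZZ,GBB}. Zlotnick, Bash, and Pereg \cite{ZBP} established the same gain in finite dimension, for the qubit depolarizing channel. In the bosonic setting, later work reduced the entanglement consumption \cite{WSB} and extended the gain to multiple access \cite{SB}. In each of these models, the party that receives the channel output also holds the other half of the entanglement.

A relay separates those two roles. Multi-hop covert communication has been studied over classical Gaussian links \cite{multihop}. Without covertness, Pereg \cite{Pereg} gave coding strategies for quantum relay channels, and Ilin and Pereg \cite{IP1,IP2} considered relay models in which the source and destination share entanglement. When the links form a line, one expects the weakest link to determine the throughput, since each relay can decode and forward. However, a relay that lacks the sender's entanglement may be unable to decode.

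Here, we show that this obstacle produces a hierarchy of scaling laws. Consider a one-way line of $h$ copies of the channel of \cite[Scenario 3]{ZBP}, with a secret key shared by all nodes and a fixed covertness level. Suppose that each node shares entanglement only with the destination. We prove that the optimal throughput has order
\begin{align}
\sqrt n\,\underbrace{\log\log\cdots\log}_{h}\,n\,,
\end{align}
and we determine the constant. More generally, if all the entanglement is shared with one node other than the source, then the number of logarithms is the distance from the source to that node. To our knowledge, these scaling laws have not appeared in covert communication before.

We also prove two lower bounds on the resources that any extension of \cite{ZBP} to relays must use. First, a throughput of order $\sqrt n\log n$ requires \emph{every} node to hold $\Omega(\sqrt n\log n)$ qubits of the shared state. In particular, end-to-end entanglement alone does not break the SRL across a relay. Second, suppose that the relay is not entangled with the source and forwards over a noiseless hidden link. To retain the full single-link throughput, it must forward $n^{1-o(1)}$ qubits, nearly the square of the message length. All the results hold for a class of qubit-input channels that contains the model of \cite{ZBP}.

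Our codes combine pulse-position signaling, used for covertness in \cite{BG}, with a sparse key-assisted schedule in the spirit of \cite{WSB,SB}. The converse uses the hypercontractive inequality \cite{Bonami,OD}, much as in the proof of the level-$k$ inequalities and in lower bounds for one-way communication complexity \cite{GKKRW,BRW}. The new steps are a reduction of noisy quantum links to measurements that preserves the leading constant, and an information inequality that can be iterated along the line.

Section~\ref{sec:def} defines the model, and Section~\ref{sec:res} states the results. Section~\ref{sec:proof} proves them, leaving routine estimates to the appendices. Section~\ref{sec:int} gives an interpretation in terms of bandwidth, and Section~\ref{sec:sum} discusses what remains open.

\section{Definitions and Channel Model}\label{sec:def}
\subsection{Notation}
All systems are finite-dimensional. Logarithms are natural, with $\log^{(1)}=\log$ and $\log^{(t+1)}=\log\circ\log^{(t)}$. The quantum relative entropy is $D(\rho\|\sigma)$. For $\omega>0$ and Hermitian $X$, let
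\begin{align}
\eta_\omega(X)=\int_0^\infty \Tr\big[X(\omega+t)^{-1}X(\omega+t)^{-1}\big]\,dt\,.
\label{eq:eta}
\end{align}
This is the Hessian of the negative entropy at $\omega$. We write $\Ad_K(\rho)=K\rho K^\dagger$, and $\mathcal A\preceq\mathcal B$ if $\mathcal B-\mathcal A$ is completely positive. An \emph{operation} is a completely positive, trace non-increasing map.

The weight $|x|$ of $x\in\{0,1\}^n$ is its number of ones. A positive operator on $n$ qubits \emph{has weight at most $j$} if it is supported on $\mathrm{span}\{\ket x:|x|\le j\}$. The \emph{mean weight} of a state $\rho$ is $\sum_x|x|\bra x\rho\ket x$. We use the standard inequality
\begin{align}
\tau_{QR}\le(\dim Q)^2\,\frac{I_Q}{\dim Q}\otimes\tau_R\qquad(\tau_{QR}\ge0)\,,
\label{eq:dim}
\end{align}
which follows by averaging over the Weyl operators on $Q$.

\subsection{Channel Model}
A link is a memoryless channel $\mathcal N_{A\to BW}$ with a qubit input $A$ and innocent state $\ket0$. The next node receives $B$, and the warden, Willie, receives $W$. For $x\in\{0,1\}$, put
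\begin{align}
\sigma_x=\mathcal N_{A\to B}(\ketbra x),\qquad
G=\mathcal N_{A\to B}(\ketbra10),\qquad
\omega_x=\mathcal N_{A\to W}(\ketbra x)\,.
\end{align}
We make two assumptions throughout:
\begin{itemize}
\item[(A1)] $\sigma_0>0$ and $G\ne0$.
\item[(A2)] $\omega_0>0$, $\omega_1\ne\omega_0$, and $\mathcal N_{A\to W}(\ketbra10)=0$.
\end{itemize}
That is, both idle outputs are noisy, some coherence reaches the receiver, and Willie is sensitive only to the input populations. Define
\begin{align}
\kappa=\Tr\big[G\sigma_0^{-1}G^\dagger\big],\qquad \eta=\eta_{\omega_0}(\omega_1-\omega_0)\,.
\end{align}
Since the Choi matrix of $\mathcal N_{A\to B}$ is positive, so is its Schur complement,
\begin{align}
\xi=\sigma_1-G\sigma_0^{-1}G^\dagger\ge0,\qquad \Tr\xi=1-\kappa\,.
\label{eq:xi}
\end{align}
Hence $0<\kappa\le1$.

Our main example is Scenario~3 of \cite{ZBP}. There, $\mathcal N_{A\to B}(\rho)=(1-q)\rho+qI/2$ with $0<q<1$, and Willie holds the first qubit of the environment. Appendix~\ref{app:dep} verifies (A1) and (A2) and shows that
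\begin{align}
\kappa=\frac{2(1-q)^2}{2-q}\,.
\label{eq:kappadep}
\end{align}
The constant $\eta$ is denoted by $\eta(\omega_1\|\omega_0)$ in \cite{ZBP}.

The network has nodes $0,\dots,h$, where $h$ is fixed. Node $0$ is Alice, node $h$ is Bob, and the others are relays. Link $i$ leads from node $i-1$ to node $i$ and is used $n$ times. There is no other communication, and in particular no feedback.

\subsection{Entanglement-assisted Code}
\begin{definition}
A code with $M$ messages consists of the following:
\begin{itemize}
\item a finite random key $S$, known to all the nodes and not to Willie;
\item a resource state $\Psi_{T_0\cdots T_h}$, where node $i$ holds $T_i$;
\item for each message and key value, an encoding channel $T_0\to A^n$;
\item for each relay $i$ and key value, a channel $B^nT_i\to A^n$;
\item for each key value, a decoding POVM on $B^nT_h$.
\end{itemize}
The message is uniform. The message, key, and resource are independent.
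\end{definition}

A relay may thus wait for its entire received block before it transmits. Our converse bounds therefore also cover relays that act symbol by symbol.

\begin{definition}
The resource is a \emph{star with center $c$} if $\Psi=\bigotimes_{i\ne c}\Psi^{(i)}_{T_iR_i}$ and $T_c=(R_i)_{i\ne c}$. The states $\Psi^{(i)}$ and their dimensions are arbitrary.
\end{definition}

For example, a star centered at Bob describes agents who each obtained entanglement from a base station, which afterwards remains silent.

\subsection{Reliability and Covertness}
The nodes know whether the network is active. When it is idle, every link has input $\ket0^{\otimes n}$. Willie observes all the links jointly. Let $\overline\rho_{W^{hn}}$ be his state when the network is active, averaged over the message and the key. An $(M,n,\varepsilon,\delta)$ code has average error probability at most $\varepsilon$ and satisfies
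\begin{align}
D\big(\overline\rho_{W^{hn}}\|\omega_0^{\otimes hn}\big)\le\delta\,.
\end{align}

\subsection{Throughput}
We allow any bounded sequence of covertness levels $\delta_n$ with $n\delta_n\to\infty$, including a constant one. Set
\begin{align}
k_n=\sqrt{2n\delta_n/\eta}\,.
\end{align}
Then $k_n\to\infty$ and $\log(n/k_n)=\Theta(\log n)$. For a given class of resources, let $M^*$ be the largest $M$ for which an $(M,n,\varepsilon,\delta_n)$ code exists. The error level $\varepsilon\in(0,1)$ is fixed, and implied constants do not depend on $n$ or on the code.

\begin{definition}
We write $\log M^*\simeq a_n$ if, for every $\varepsilon\in(0,1)$,
\begin{align}
1\le\liminf_{n\to\infty}\frac{\log M^*}{a_n}\le\limsup_{n\to\infty}\frac{\log M^*}{a_n}\le\frac1{1-\varepsilon}\,.
\end{align}
\end{definition}
Thus $a_n$ is the optimal throughput, including its constant, as $\varepsilon\to0$.

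\section{Results}\label{sec:res}
We start with a network in which one node has little entanglement or none.

\begin{theorem}\label{thm:srl}
Assume (A1) and (A2). For an arbitrary resource state, every $(M,n,\varepsilon,\delta_n)$ code satisfies
\begin{align}
\log M\le 4\min_{0\le i\le h}\log\dim T_i+O(k_n)\,.
\end{align}
If some node holds no part of the resource, then $\log M^*=\Theta(k_n)$, whether or not the other nodes share entanglement.
\end{theorem}

Next, we give a single relay a perfect outgoing link and ask how wide that link must be.

\begin{theorem}\label{thm:pipe}
Assume (A1) and (A2). Let $h=2$, and replace the second link by a noiseless link of $F_n$ qubits that Willie does not observe, where $F_n/k_n\to\infty$ and $F_n\le n$. For stars centered at Bob,
\begin{align}
\log M^*\simeq\kappa k_n\log\frac{F_n}{k_n}\,.
\end{align}
This throughput is achievable with entanglement between Alice and Bob alone.
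\end{theorem}

Our main result concerns the line in which every link is noisy and observed.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and consider stars with center $c$. If $2\le c\le h$, or if $c=h=1$, then
\begin{align}
\log M^*\simeq\kappa k_n\log^{(c)}\frac n{k_n}\,.
\label{eq:main}
\end{align}
If $c\in\{0,1\}$, or if the resource is unrestricted, then $\log M^*=\Theta(k_n\log n)$.
\end{theorem}

For $h\ge2$ depolarizing links in Scenario~3, a star centered at Bob, and a constant $\delta$, this reads
\begin{align}
\log M^*\simeq\frac{2\sqrt2\,(1-q)^2}{(2-q)\sqrt\eta}\,\sqrt{\delta n}\,\log^{(h)}n\,.
\end{align}
Merging the nodes on each side of any link gives a single entanglement-assisted link, whose throughput has order $\sqrt n\log n$. The cut-set bound is therefore loose by an unbounded factor.

With one relay, the theorems cover every pattern of pairwise entanglement.

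\begin{corollary}
Assume (A1) and (A2), and let $h=2$ and $\delta$ be constant. Suppose that the listed pairs of nodes share independent bipartite states of unlimited size. Then $\log M^*$ has the following order.
\begin{center}
\begin{tabular}{l|l}
Entangled pairs & $\log M^*$\\\hline
At most one pair & $\Theta(\sqrt n)$\\
Alice--Bob and relay--Bob only & $\Theta(\sqrt n\log\log n)$\\
Alice--relay and at least one other pair & $\Theta(\sqrt n\log n)$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
With at most one pair, some node is left out and Theorem~\ref{thm:srl} applies. Any two pairs form a star, so Theorem~\ref{thm:main} gives the remaining rows.
\end{proof}

\begin{remark}
The case $h=1$ of \eqref{eq:main} provides a check against \cite{ZBP}. For $k_n=n^{\nu+1/3}$, it gives $\kappa(\frac23-\nu)n^{\nu+1/3}\log n$, exactly the code size in \cite[Lemma~5]{ZBP}. That choice has $\delta_n$ vanishing polynomially, and the factor $4\sqrt2/3$ in \cite[Theorem~3]{ZBP} should be read in that regime. For a constant $\delta$, \eqref{eq:main} shows that the factor is $\sqrt2$ instead.
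\end{remark}

\begin{remark}
Let $\delta$ be constant and $F_n=\lfloor n^\beta\rfloor$, with $\frac12<\beta\le1$. By Theorem~\ref{thm:pipe}, the relay retains exactly a fraction $2\beta-1$ of the single-link throughput. Retaining all of it requires $F_n=n^{1-o(1)}$. The same bound applies to a point-to-point receiver that must compress the channel output before it can access its entangled memory.
\end{remark}

\section{Proof of Theorems~\ref{thm:srl}--\ref{thm:main}}\label{sec:proof}
\subsection{Proof Idea}
Covertness allows about $k_n$ excitations on a link. We first show that one excitation, spread over $\ell$ channel uses and entangled with the decoder, carries about $\kappa\log\ell$ nats. A relay can forward the $\ell$ outputs without decoding them. If it can forward $J$ nats in all, then $\ell$ has order $J/k_n$, and the sender delivers about $\kappa k_n\log(J/k_n)$ nats. Iterating this map gives achievability.

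The converse shows that no relay operation does better. We replace each link by a fixed measurement, at the cost of a factor $e^{-O(k_n)}$ in the success probability. The outcome probabilities are then nonnegative polynomials of degree $O(k_n)$. Hypercontractivity shows that a collision-type information measure obeys the same recursion as the code.

\subsection{Pulse Coding}
Let $\ket{e_t}$ be the $\ell$-qubit basis state with a single one, at position $t$. Let $\pi_\ell=\frac1\ell\sum_t\ketbra{e_t}$.

\begin{lemma}\label{lem:pulse}
There are numbers $\kappa_g\in(0,1]$, $g\ge1$, with $\liminf_{g\to\infty}\kappa_g\ge\kappa$ and the following property. For every $d\ge2$, a maximally entangled state of Schmidt rank $\ell=dg$ and $\ell$ uses of $\mathcal N_{A\to B}$ realize the $d$-ary classical channel
\begin{align}
P(\hat x|x)=\kappa_g\mathbf 1\{\hat x=x\}+\frac{1-\kappa_g}d\,.
\label{eq:dary}
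\end{align}
The reduced channel input is $\pi_\ell$ for every $x$.
\end{lemma}
\begin{proof}
Arrange the channel uses in $d$ groups of size $g$, indexed by $(a,t)\in\mathbb Z_d\times[1:g]$. Let $\zeta=e^{2\pi\mathrm i/d}$. By an isometry on her share, the sender prepares
\begin{align}
\frac1{\sqrt{\ell}}\sum_{a,t}\zeta^{xa}\ket a_{R'}\ket t_{R''}\ket{e_{a,t}}_{A^\ell}\,,
\end{align}
where $R'R''$ is the decoder's share. The reduced input is $\pi_\ell$. The output has the form
\begin{align}
\frac1d\sum_{a,a'}\zeta^{x(a-a')}\ketbra a{a'}_{R'}\otimes\Omega_{aa'}\,,\qquad \Tr\Omega_{aa}=1\,.
\end{align}
Define an operator from $B^g$ to $R''B^g$ by
\begin{align}
Y=\frac1{\sqrt g}\sum_{t=1}^g\ket t\otimes\sigma_0^{\otimes(t-1)}\otimes G\otimes\sigma_0^{\otimes(g-t)}\,,
\end{align}
and let a subscript indicate the group on which an operator acts. For $a\ne a'$, we have $\Omega_{aa'}=Y_aY_{a'}^\dagger\otimes\sigma_0^{\otimes(\ell-2g)}$.

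By the polar decomposition, some unitary $U$ on $R''B^g$ satisfies $UY=\ket1\otimes\sqrt{Y^\dagger Y}$. The decoder applies $\sum_a\ketbra a\otimes U_a$ and keeps only $R'$. For $a\ne a'$,
\begin{align}
\Tr\big[U_a\Omega_{aa'}U_{a'}^\dagger\big]=\|Y\|_1^2=:\kappa_g>0\,.
\end{align}
The state of $R'$ is therefore $\kappa_g\ketbra{\phi_x}+(1-\kappa_g)I/d$, where $\ket{\phi_x}=d^{-1/2}\sum_a\zeta^{xa}\ket a$. Its positivity gives $\kappa_g\le1$. Measuring in the basis $\{\ket{\phi_x}\}$ yields \eqref{eq:dary}.

Finally, let $H=\sigma_0^{-1}G^\dagger G\sigma_0^{-1}$, and let $\overline H$ be the average of $H$ over the $g$ tensor factors. Then $Y^\dagger Y=\sigma_0^{\otimes g}\,\overline H\,\sigma_0^{\otimes g}$, so
\begin{align}
\|Y\|_1=\big\|\overline H^{1/2}\sigma_0^{\otimes g}\big\|_1\ge\Tr\big[\overline H^{1/2}\sigma_0^{\otimes g}\big]\,.
\end{align}
Since $\Tr[H\sigma_0]=\kappa$, the right-hand side tends to $\sqrt\kappa$ by the law of large numbers.
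\end{proof}

The pulses are hidden by a secret schedule. Fix $\theta>0$, and divide the $n$ uses of a link into $N=\lfloor n/\ell\rfloor$ frames of length $\ell$. The key marks each frame independently with probability $\alpha=\theta k_n/N$. Marked frames have input $\pi_\ell$, and all other channel uses have input $\ket0$. The next lemma is proved in Appendix~\ref{app:rel}.

\begin{lemma}\label{lem:schedule}
If $\ell k_n/n\to0$, then the relative entropy of Willie's state on this link with respect to $\omega_0^{\otimes n}$ is at most $(1+o(1))\theta^2\delta_n$.
\end{lemma}

By Chebyshev's inequality, we can choose $b=(1-o(1))\theta k_n$ such that at least $b$ frames are marked with probability $1-o(1)$. The sender applies Lemma~\ref{lem:pulse} in the first $b$ marked frames and prepares $\pi_\ell$ locally in any others. If fewer than $b$ are marked, she uses those that are, and we count an error.

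Now fix $g$, let $d=\ell/g\to\infty$, and take a uniformly random code of length $b$ for \eqref{eq:dary}. For a small $\nu>0$, the transmitted word agrees with the output in at least $(\kappa_g-\nu)b$ places with probability $1-o(1)$. Any other given codeword does so with probability at most $2^bd^{-(\kappa_g-\nu)b}$. The union bound and expurgation give a code that carries
\begin{align}
(\kappa_g-o(1))\,\theta k_n\log\ell
\label{eq:pulserate}
\end{align}
nats with vanishing maximal error. We call it the \emph{$(\theta,\ell)$ pulse code}. Its decoder needs only the key, its share of the $b$ entangled pairs, and the $b\ell$ output systems of the frames that carry the code.

\subsection{Achievability}
The links use independent schedules, with positive constants $\theta_i$ satisfying $\sum_i\theta_i^2<1$. In each scheme below, a node modulates classical data onto fresh pulses. Given the key, Willie's state on link $i$ does not depend on these data and is in product with his state on the earlier links. His average state is therefore a product over the links. By Lemma~\ref{lem:schedule}, the covertness constraint holds for large $n$.

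\begin{proof}[Achievability in Theorem~\ref{thm:srl}]
Take $\ell=2$, and send a bit in each code-carrying frame as $(\ket{e_1}\pm\ket{e_2})/\sqrt2$, without entanglement. By (A2), both inputs give Willie the same state as $\pi_2$. The receiver's two states differ by $G\otimes G^\dagger+G^\dagger\otimes G$. This operator is nonzero, because its trace against the swap is $2\Tr[G^\dagger G]$. A fixed measurement thus yields a classical channel of positive capacity. Decoding and re-encoding at each relay delivers $\Omega(k_n)$ nats.
\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:pipe}]
Put $r=F_n/k_n$, and let $\ell=\Theta(r/\log r)$ be a multiple of $g$. Then $\ell k_n=o(F_n)$, so Lemma~\ref{lem:schedule} applies. Alice uses the $(\theta_1,\ell)$ pulse code, and the relay forwards the $b\ell=o(F_n)$ relevant outputs. By \eqref{eq:pulserate}, Bob obtains $(\kappa_g-o(1))\theta_1k_n\log r$ nats. Let $\theta_1\uparrow1$ and $g\to\infty$.
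\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:main}]
Put $r=n/k_n$. All frame lengths are multiples of $g$.

\emph{From Alice to the center.} Suppose $c\ge1$. We show by downward induction on $i\in[1:c]$ that node $i-1$ can deliver
\begin{align}
(\kappa_g-o(1))\,\theta_ik_n\log^{(c-i+1)}r
\label{eq:induct}
\end{align}
nats to node $c$ with vanishing maximal error. For $i=c$, use the pulse code with $\ell_c=\Theta(r/\log r)$.

For $i<c$, node $i-1$ uses a $(\theta_i,\ell_i)$ pulse code with the entanglement that it shares with node $c$. Node $i$ teleports \cite{tele} the $b_i\ell_i$ relevant outputs to node $c$, using separate entangled pairs. To do so, it must deliver $2b_i\ell_i\log\dim B$ classical nats. By the induction hypothesis, this is possible for some $\ell_i=\Theta(\log^{(c-i)}r)$. The teleportation fails with vanishing probability, and otherwise node $c$ holds everything that the decoder needs. Now \eqref{eq:pulserate} gives \eqref{eq:induct}.

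\emph{From the center to Bob.} Suppose $c<h$. Each link $i>c$ uses a pulse code with $\ell=\Theta(r/\log r)$, decoded at node $i$. Link $c+1$ already has the entanglement that it needs. For $i\ge c+2$, node $c$ creates the $b_i$ pairs between nodes $i-1$ and $i$ by entanglement swapping. The outcomes of these Bell measurements occupy $2b_i\log\ell$ nats. They travel with the message to node $i-1$, which applies the corrections before it encodes.

Choose $\theta_{i+1}=\kappa_g\theta_i/5$ for $c<i<h$. Then $2\sum_{i'>i}\theta_{i'}\le\kappa_g\theta_i/2$, so asymptotically the outcomes occupy at most half of each pulse code. This leaves room for a message of $\Omega(k_n\log n)$ nats.

For $c\le1$, the two stages together deliver $\Omega(k_n\log n)$ nats. For $c\ge2$, the second stage, if present, can carry the entire output of the first. In that case, and for $c=h=1$, take $\theta_1$ close to $1$, the other $\theta_i$ small, and $g$ large. Then \eqref{eq:induct} with $i=1$ gives the lower bound in \eqref{eq:main}.
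\end{proof}

\subsection{Reduction to Measured Links}
The converse uses covertness only through the following estimate, proved in Appendix~\ref{app:rel}.

\begin{lemma}\label{lem:weight}
In an $(M,n,\varepsilon,\delta_n)$ code, the average input to each observed link has mean weight at most $\bar k=(1+o(1))k_n$.
\end{lemma}

For $z\in\{1,\mathrm i,-1,-\mathrm i\}^n$, let
\begin{align}
\ket{v_z}=\bigotimes_{t=1}^n\big(\ket0+z_t\ket1\big)\,.
\end{align}
Expectations and $L^p$ norms in $z$ refer to the uniform distribution. Note that $\E_z\ketbra{v_z}=I$. A \emph{measured link} applies the POVM $\{4^{-n}\ketbra{v_z}\}$ and delivers the classical outcome $z$. In a \emph{measured code}, the noisy links are replaced by measured links and there is no key. Its nodes may apply operations that lose trace, and the lost probability counts as an error.

\begin{lemma}\label{lem:reduce}
Fix $\mu\in(0,1-\varepsilon)$. From any $(M,n,\varepsilon,\delta_n)$ code, one obtains a measured code with the same $M$, the same resource state, and success probability at least $e^{-O(k_n)}$. In this code, every input to link $i$ has weight at most $j_i$, where
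\begin{align}
j_1=(1+o(1))\frac{\kappa k_n}\mu\,,\qquad j_i=\Theta(k_n)\quad(i\ge2)\,.
\end{align}
The same holds in the setting of Theorem~\ref{thm:pipe}, with the noiseless link left unchanged.
\end{lemma}
\begin{proof}
\emph{Step 1: one channel use.} By \eqref{eq:xi}, $\mathcal N_{A\to B}=\mathcal N_0+\mathcal N_1$, where the two terms are completely positive and have Choi matrices
\begin{align}
\begin{pmatrix}\sigma_0&G^\dagger\\G&G\sigma_0^{-1}G^\dagger\end{pmatrix},\qquad
\begin{pmatrix}0&0\\0&\xi\end{pmatrix}.
\end{align}
Let $K_0=\mathrm{diag}(1,\sqrt\kappa)$ and $K_1=\sqrt{1-\kappa}\ketbra01$. Since $\Tr G=0$, we have $\mathcal N_u^\dagger(I)=K_u^\dagger K_u$ for $u\in\{0,1\}$.

Let $\lambda$ be half the smallest eigenvalue of $\sigma_0$. As $\|G\|\le1$, the operator $\chi_z=\sigma_0+\lambda(zG+\bar zG^\dagger)$ is a state for each fourth root of unity $z$. The channel
\begin{align}
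\mathcal E(\rho)=\E_z\big[\bra{v_z}\rho\ket{v_z}\,\chi_z\big]
\end{align}
is one use of the measured link followed by a state preparation. It maps both $\ketbra0$ and $\ketbra1$ to $\sigma_0$, and it maps $\ketbra10$ to $\lambda G$. Put $C=1/(\kappa\lambda^2)$ and $\Lambda=\mathrm{diag}(1,\sqrt C)$. The maps $\mathcal E\circ\Ad_{K_u\Lambda}$ have Choi matrices
\begin{align}
\begin{pmatrix}\sigma_0&G^\dagger\\G&\lambda^{-2}\sigma_0\end{pmatrix},\qquad
\begin{pmatrix}0&0\\0&(1-\kappa)C\sigma_0\end{pmatrix}.
\end{align}
We have $C\sigma_0\ge\lambda^{-2}\sigma_0\ge I$, while $G\sigma_0^{-1}G^\dagger\le I$ and $\xi\le(1-\kappa)I$. Therefore,
\begin{align}
\mathcal N_u\preceq\mathcal E\circ\Ad_{K_u\Lambda}\,,\qquad u\in\{0,1\}\,.
\label{eq:dom}
\end{align}

\emph{Step 2: truncation.} For a large constant $L$, set $\bar\jmath=\lceil L\bar k\rceil$, $j_1=\lceil\kappa\bar k/\mu\rceil$, and $j_i=\bar\jmath$ for $i\ge2$. For $u\in\{0,1\}^n$, write $\mathcal N_u$ and $K_u$ for the corresponding tensor products. Choose Stinespring operators $V_u$ of the maps $\mathcal N_u$ with a common environment. Then $V_u^\dagger V_u=K_u^\dagger K_u$, and $V=\sum_u\ket u\otimes V_u$ dilates $\mathcal N_{A\to B}^{\otimes n}$, with $u$ kept in the environment.

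For link $i$, let $\Pi_u$ project onto the strings of weight at most $\min\{\bar\jmath,\,j_i+|u|\}$, and put
\begin{align}
\widetilde V_i=\sum_u\ket u\otimes V_u\Pi_u\,.
\end{align}
The operators $K_u^\dagger K_u$ and $\Pi_u$ are diagonal. Hence $\widetilde V_i$ is a contraction, and
\begin{align}
(V-\widetilde V_i)^\dagger(V-\widetilde V_i)=\sum_u(I-\Pi_u)K_u^\dagger K_u\,.
\end{align}
The diagonal entry at $x$ is the probability that $|x|>\bar\jmath$ or that a $\mathrm{Binomial}(|x|,\kappa)$ variable exceeds $j_i$. By Markov's inequality, it is at most $|x|/\bar\jmath+\kappa|x|/j_i$.

Purify the whole protocol, including the message, key, and final measurement. The square root of the success probability is then the norm of a projection of the final vector. Replace $V$ by $\widetilde V_i$ one link at a time, starting from the last. At each replacement, the input to the link is still the original one, and everything after it is a contraction. By Lemma~\ref{lem:weight}, the success probability $\widetilde P$ of the truncated protocol satisfies
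\begin{align}
\sqrt{\widetilde P}\ge\sqrt{1-\varepsilon}-\sqrt{\mu+1/L}-(h-1)\sqrt{2/L}\,.
\end{align}
Fix $L$ so that the right-hand side is positive.

\emph{Step 3: replacement.} Taking tensor products in \eqref{eq:dom}, the truncated link satisfies
\begin{align}
\sum_u\mathcal N_u\circ\Ad_{\Pi_u}\preceq C^{\bar\jmath}\,\mathcal E^{\otimes n}\circ\mathcal G_i\,,\qquad
\mathcal G_i=C^{-\bar\jmath}\sum_u\Ad_{K_u\Lambda^{\otimes n}\Pi_u}\,.
\end{align}
The operator $\mathcal G_i^\dagger(I)$ is diagonal, with entry at most $C^{|x|-\bar\jmath}\mathbf 1\{|x|\le\bar\jmath\}\le1$ at $x$. Thus $\mathcal G_i$ is an operation. Its outputs have weight at most $j_i$, because $K_u$ lowers the weight by $|u|$.

Absorb $\mathcal G_i$ into the sender of link $i$, and absorb the preparation of the states $\chi_z$ into its receiver. The success probability is linear in each link and monotone under $\preceq$. The resulting protocol therefore succeeds with probability at least $C^{-h\bar\jmath}\widetilde P=e^{-O(k_n)}$. Finally, fix the best value of the key.
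\end{proof}

\subsection{Information Across One Hop}
For a state $\gamma>0$, define an inner product on Hermitian operators by
\begin{align}
\langle X,X'\rangle_\gamma=\Tr\big[\gamma^{-1/2}X\gamma^{-1/2}X'\big]\,.
\end{align}
It is nonnegative when $X,X'\ge0$, and $\langle X,\gamma\rangle_\gamma=\Tr X$. For a state $\tau$, the quantity $\log\langle\tau,\tau\rangle_\gamma$ is the sandwiched R\'enyi divergence of order two \cite{MDSFT,WWY}. Below, resource systems are always restricted to the supports of their reduced states.

\begin{definition}
A family $(\tau_y)$ of subnormalized states has \emph{radius at most $J$} if some state $\gamma>0$ satisfies $\langle\tau_y,\tau_y\rangle_\gamma\le e^J$ for all $y$.
\end{definition}

Suppose that $(\tau_m)_{m=1}^M$ has radius at most $J$. Let $D_m\ge0$ satisfy $\sum_mD_m\le I$. By the Cauchy--Schwarz inequality,
\begin{align}
\Tr[D_m\tau_m]=\langle\gamma^{1/2}D_m\gamma^{1/2},\tau_m\rangle_\gamma\le e^{J/2}\sqrt{\Tr[D_m\gamma]}\,.
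\end{align}
Averaging over $m$ bounds the success probability by $P\le\sqrt{e^J/M}$. Equivalently,
\begin{align}
\log M\le J+2\log(1/P)\,.
\label{eq:decode}
\end{align}
The loss in Lemma~\ref{lem:reduce} will therefore cost only $O(k_n)$ nats.

We need the following form of hypercontractivity, derived in Appendix~\ref{app:hyp}.

\begin{lemma}\label{lem:hyper}
Let $H\ge0$ have weight at most $j$, and let $f(z)=\bra{v_z}H\ket{v_z}$. Then $\|f\|_p\le(2p-1)^j\,\E f$ for every $p\ge1$.
\end{lemma}

The next lemma is the main step. A sender with classical input $y$ uses a measured link and is entangled with the decoder's system $R$. The rest of the network sees the outcome $z$ but not $R$, and it hands the decoder a state $\tau_z$.

\begin{lemma}\label{lem:hop}
Let $\Psi_{TR}$ be a state. Let $\mathcal F_y:T\to A^n$ be operations whose outputs have weight at most $j$, where $j\ge1$. Define positive operators on $R$ by
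\begin{align}
\rho_{y,z}=\bra{v_z}(\mathcal F_y\otimes\mathrm{id}_R)(\Psi)\ket{v_z}\,.
\label{eq:rho}
\end{align}
If $(\tau_z)$ has radius at most $J$, where $J\ge0$, then the family $\tau'_y=\E_z[\rho_{y,z}\otimes\tau_z]$ has radius at most
\begin{align}
j\log\Big(1+\frac Jj\Big)+3j\,.
\end{align}
\end{lemma}
\begin{proof}
Let $\gamma$ witness the radius of $(\tau_z)$. Choose a state $\hat\tau\ge\E_z\tau_z$, and put $\gamma'=(\gamma+\hat\tau)/2$. Define
\begin{align}
w(z,z')=\langle\tau_z,\tau_{z'}\rangle_{\gamma'}\ge0\,.
\end{align}
Operator monotonicity gives $\gamma'^{-1/2}\le\sqrt2\,\gamma^{-1/2}$. Applying this to each of the two factors shows that $w(z,z)\le2e^J$. By the Cauchy--Schwarz inequality and the bound $\E_{z'}\tau_{z'}\le2\gamma'$, respectively,
\begin{align}
w(z,z')\le2e^J,\qquad \E_{z'}w(z,z')\le2\,.
\end{align}
Consequently, for conjugate exponents $p$ and $p'$, and every $z$,
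\begin{align}
\|w(z,\cdot)\|_{p'}\le\|w(z,\cdot)\|_\infty^{1/p}\,\|w(z,\cdot)\|_1^{1-1/p}\le2e^{J/p}\,.
\label{eq:w}
\end{align}

Fix $y$, put $\beta=\Psi_R$, and define $f(z,z')=\langle\rho_{y,z},\rho_{y,z'}\rangle_\beta\ge0$. Since $\mathcal F_y$ does not increase the trace, $\E_z\rho_{y,z}\le\beta$. Hence $\E_{z,z'}f\le1$. Moreover, $f(z,z')=\bra{v_{z'}}H_z\ket{v_{z'}}$, where
\begin{align}
H_z=\Tr_R\Big[\big(I\otimes\beta^{-1/2}\rho_{y,z}\beta^{-1/2}\big)(\mathcal F_y\otimes\mathrm{id}_R)(\Psi)\Big]
\end{align}
is positive and has weight at most $j$. Apply H\"older's inequality in $z'$, followed by Lemma~\ref{lem:hyper} and \eqref{eq:w}:
\begin{align}
\langle\tau'_y,\tau'_y\rangle_{\beta\otimes\gamma'}
&=\E_{z,z'}\big[f(z,z')w(z,z')\big]\nonumber\\
&\le\E_z\big[\|f(z,\cdot)\|_p\,\|w(z,\cdot)\|_{p'}\big]
\le2(2p)^je^{J/p}\,.
\end{align}
The state $\beta\otimes\gamma'$ does not depend on $y$. For $p=1+J/j$, the logarithm of the bound is at most $j\log(1+J/j)+j(1+\log2)+\log2$, which proves the claim.
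\end{proof}

Without entanglement, a stronger bound holds. Let $\rho$ be a subnormalized input of weight at most $j$, and put $f(z)=\bra{v_z}\rho\ket{v_z}$. The measured link outputs $\tau=\E_z[f(z)\ketbra z]$. For the maximally mixed $\gamma$, Lemma~\ref{lem:hyper} with $p=2$ gives
\begin{align}
\langle\tau,\tau\rangle_\gamma=\E f^2\le9^j\,.
\label{eq:nine}
\end{align}

\subsection{Converse Analysis}
In each proof below, we start from the measured code of Lemma~\ref{lem:reduce}. We write $z_i$ for the outcome of link $i$.

\begin{proof}[Converse in Theorem~\ref{thm:srl}]
Fix a node $i$. By \eqref{eq:dim}, we may replace $T_i$ with an independent maximally mixed state, losing a factor of at most $(\dim T_i)^2$ in the success probability. Node $i$ can prepare that state locally. By \eqref{eq:decode}, it now suffices to show that the final decision is made from a family of radius $O(k_n)$.

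If $i=0$, the decision is made from $z_1$ and systems independent of it and of the message. If $i=h$, it is made from $z_h$ alone. In both cases, \eqref{eq:nine} gives the claim.

If $0<i<h$, let $\tau_z$ be the subnormalized distribution of $z_{i+1}$ when node $i$ receives $z_i=z$. By \eqref{eq:nine}, this family has radius at most $j_{i+1}\log9$. Apply Lemma~\ref{lem:hop} with $T=T_0\cdots T_{i-1}$ and $R=T_{i+1}\cdots T_h$, where $\mathcal F_m$ is the whole protocol up to the input of link $i$. The states of $(R,z_{i+1})$, indexed by the message, then have radius $O(k_n)$. The rest of the protocol acts only on these systems.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:pipe}]
Let $Q$ be the $F_n$ qubits sent by the relay, and let $\tau_z$ be the state of $QR_1$ when $z_1=z$. The relay does not act on $R_1$, so $\Tr_Q\tau_z\le\Psi_{R_1}$. By \eqref{eq:dim}, $\tau_z\le4^{F_n}\gamma$ for $\gamma=2^{-F_n}I_Q\otimes\Psi_{R_1}$. Hence $(\tau_z)$ has radius at most $F_n\log4$.

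Since the resource is a star, Bob's state for message $m$ is $\E_z[\rho_{m,z}\otimes\tau_z]$, with $\rho_{m,z}$ on $R_0$ as in \eqref{eq:rho}. Lemma~\ref{lem:hop} and \eqref{eq:decode} give
\begin{align}
\log M\le j_1\log\Big(1+\frac{F_n\log4}{j_1}\Big)+O(k_n)
=(1+o(1))\frac{\kappa k_n}\mu\log\frac{F_n}{k_n}\,.
\end{align}
Let $\mu\uparrow1-\varepsilon$.
\end{proof}

\begin{proof}[Converse in Theorem~\ref{thm:main}]
Consider a star with center $c\ge1$. The states $\Psi^{(i)}$ with $i>c$ are independent of everything that precedes node $c$. Hence, the nodes $c,\dots,h$ together perform a measurement on $R_0\cdots R_{c-1}$ and $z_c$.

For $i<c$, let $\rho^{(i)}_{y,z}$ be the operators \eqref{eq:rho} for the state $\Psi^{(i)}$ and the operation of node $i$. Here, $y$ is the outcome $z_i$ for a relay, and the message for Alice. Define
\begin{align}
\tau^{(c)}_z=\ketbra z,\qquad
\tau^{(i)}_y=\E_z\big[\rho^{(i)}_{y,z}\otimes\tau^{(i+1)}_z\big]\quad(0\le i<c)\,.
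\end{align}
Because the states $\Psi^{(i)}$ are independent, $\tau^{(i)}_y$ is the state of $R_i\cdots R_{c-1}$ and $z_c$ when node $i$ has input $y$. In particular, the decision is made from $(\tau^{(0)}_m)$.

The family $\tau^{(c)}$ has radius at most $J_c=n\log4$. By Lemma~\ref{lem:hop}, the family $\tau^{(i-1)}$ has radius at most
\begin{align}
J_{i-1}=j_i\log\Big(1+\frac{J_i}{j_i}\Big)+3j_i\,.
\end{align}
All the $j_i$ are $\Theta(k_n)$, so downward induction yields
\begin{align}
J_{i-1}=j_i\Big(\log^{(c-i+1)}\frac n{k_n}+O(1)\Big)\,.
\end{align}
Since $\log^{(c)}(n/k_n)\to\infty$, \eqref{eq:decode} gives
\begin{align}
\log M\le J_0+O(k_n)=(1+o(1))\frac{\kappa k_n}\mu\log^{(c)}\frac n{k_n}\,.
\end{align}
Letting $\mu\uparrow1-\varepsilon$ proves the upper bound in \eqref{eq:main}.

For an unrestricted resource, including a star with $c=0$, apply Lemma~\ref{lem:hop} once with $T=T_0$, $R=T_1\cdots T_h$, and $\tau_z=\ketbra z$. This gives $\log M=O(k_n\log n)$.
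\end{proof}

\section{Bandwidth Interpretation}\label{sec:int}
In \cite[Sec.~V]{ZBP}, the logarithmic gain is explained through an energy constraint. At a small energy $E$ per channel use, the entanglement-assisted capacity has order $E\log(1/E)$. Setting $E=1/\ell$ turns this into a statement about bandwidth: an excitation spread over $\ell$ channel uses carries on the order of $\log\ell$ nats.

On a single covert link, this bandwidth is free, since most channel uses would otherwise be idle. A relay that is not entangled with the sender has to pay for it. Theorem~\ref{thm:pipe} shows that, to leading order, such a relay can do no better than forward the noisy frames as they are. To convey $t$ nats per excitation, it must forward $e^{(1+o(1))t/\kappa}$ qubits per excitation. The load thus grows exponentially at each hop, while the link into the center supports only order $\log n$ nats per excitation. Inverting this tower gives the iterated logarithm.

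The situation resembles oblivious relaying \cite{SSSK}, in which a relay is denied knowledge of the codebook. Here, the relays know both the code and the key. Their inability to decode follows from the location of the entanglement.

The absence of feedback is essential. Suppose that Bob could announce $O(k_n\log n)$ bits before the transmission, over a link that is exempt from the covertness constraint. He could then swap his entanglement onto adjacent pairs of nodes. Decoding the pulse code at every relay would restore a throughput of order $k_n\log n$.

\section{Summary and Discussion}\label{sec:sum}
We have determined how far the logarithmic gain of \cite{ZBP} extends along a one-way line of relays with a shared key, for links that satisfy (A1) and (A2). One node without entanglement restores the square root law. When the entanglement forms a star whose center is $c\ge2$ hops from Alice, the gain is the $c$-fold iterated logarithm, with the exact constant given in Theorem~\ref{thm:main}. For one relay, these results give the order of the throughput for every pattern of pairwise entanglement.

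Longer lines with general patterns remain open. In particular, we do not know whether independent pairs shared only by non-adjacent nodes can ever break the square root law. Our induction uses the independence of the relays' shares, so it does not settle that question. We have also not determined the constants for $c\le1$ and $h\ge2$, or minimized the length of the key. Finally, it would be interesting to know whether the same hierarchy holds for the bosonic channel of \cite{GBB}. The proof of Lemma~\ref{lem:reduce} uses the smallest eigenvalue of $\sigma_0$, so that case requires a different reduction.

\section*{Appendix Organization}
Appendix~\ref{app:dep} checks the assumptions for the depolarizing channel. Appendix~\ref{app:rel} proves the two relative entropy estimates, and Appendix~\ref{app:hyp} derives the moment bound.

\appendices
\section{The Depolarizing Link}\label{app:dep}
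For the depolarizing channel, $\sigma_0=\mathrm{diag}(1-\frac q2,\frac q2)$ and $G=(1-q)\ketbra10$. This gives (A1) and \eqref{eq:kappadep}. The dilation $A\to BE_1E_2$ used in \cite{ZBP} is
\begin{align}
\sqrt{1-\tfrac{3q}4}\;I\otimes\ket{00}+\sqrt{\tfrac q4}\,\big(\mathsf X\otimes\ket{01}+\mathsf Y\otimes\ket{11}+\mathsf Z\otimes\ket{10}\big)\,,
\end{align}
where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli operators. In Scenario~3, $W=E_1$. Tracing out $BE_2$ gives, for a state $\rho$,
\begin{align}
\mathcal N_{A\to W}(\rho)=\begin{pmatrix}1-\frac q2&s\Tr[\mathsf Z\rho]\\[2pt]\bar s\Tr[\mathsf Z\rho]&\frac q2\end{pmatrix},\qquad
s=\sqrt{\big(1-\tfrac{3q}4\big)\tfrac q4}-\mathrm i\tfrac q4\,.
\end{align}
This depends only on the diagonal of $\rho$. Since $|s|^2=q(2-q)/8>0$, we have $\omega_1\ne\omega_0$. Furthermore, $\det\omega_0=q(2-q)/8>0$. Thus (A2) holds.

\section{Relative Entropy Estimates}\label{app:rel}
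Write $\omega_a=(1-a)\omega_0+a\omega_1$ for $a\in[0,1]$. We use two properties of \eqref{eq:eta}. First, a smooth curve of states with $\rho_0>0$ and initial derivative $X$ satisfies
\begin{align}
D(\rho_a\|\rho_0)=\frac{a^2}2\eta_{\rho_0}(X)+O(a^3)\,.
\label{eq:taylor}
\end{align}
Second, if $\omega'\ge a\omega>0$, then $\eta_{\omega'}(X)\le\eta_{a\omega}(X)=\eta_\omega(X)/a$. This follows by comparing the resolvents in \eqref{eq:eta}.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Let $\Omega=\omega_0^{\otimes\ell}$ and $\Delta=\mathcal N_{A\to W}^{\otimes\ell}(\pi_\ell)-\Omega$. The curve $\omega_a^{\otimes\ell}$ has initial derivative $\ell\Delta$, and $D(\omega_a^{\otimes\ell}\|\Omega)=\ell D(\omega_a\|\omega_0)$. Comparing second derivatives by \eqref{eq:taylor} gives the exact identity $\eta_\Omega(\Delta)=\eta/\ell$.

The function $a\mapsto D(\Omega+a\Delta\|\Omega)$ and its first derivative vanish at zero. Since $\Omega+a\Delta\ge(1-a)\Omega$, its second derivative satisfies
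\begin{align}
\eta_{\Omega+a\Delta}(\Delta)\le\frac{\eta}{(1-a)\ell}\,.
\end{align}
The frames are independent, and Willie's state on each is $\Omega+\alpha\Delta$. The total relative entropy is therefore at most
\begin{align}
\frac{N\alpha^2\eta}{2(1-\alpha)\ell}=\frac{n}{(1-\alpha)N\ell}\,\theta^2\delta_n\,.
\end{align}
The assumption $\ell k_n/n\to0$ implies that $\alpha\to0$ and $N\ell/n\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Fix a link. Let $a_t$ be the population of $\ket1$ in its $t$-th average input, and let $a=\frac1n\sum_ta_t$. By (A2), Willie's $t$-th marginal is $\omega_{a_t}$. Data processing, subadditivity of the entropy, and convexity give
\begin{align}
\delta_n\ge\sum_tD(\omega_{a_t}\|\omega_0)\ge nD(\omega_a\|\omega_0)\,.
\end{align}
Since $\omega_1\ne\omega_0$, Pinsker's inequality forces $a\to0$, uniformly over codes. Then \eqref{eq:taylor} gives $\delta_n\ge(1-o(1))n\eta a^2/2$. Thus the mean weight $na$ is at most $(1+o(1))k_n$.
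\end{proof}

\section{Moment Bound}\label{app:hyp}
We use the following consequence of Bonami's inequality \cite{Bonami}, \cite[Theorem~9.21]{OD}. If $P$ is a real polynomial of degree at most $j$ on $\{\pm1\}^n$ with the uniform measure, then $\|P\|_r\le(r-1)^{j/2}\|P\|_2$ for every $r\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Write $z_t=s_t\zeta_t$, where $s_t\in\{\pm1\}$ and $\zeta_t\in\{1,\mathrm i\}$ are independent and uniform. Fix $\zeta$. Decompose $H=\sum_a\ketbra{\psi_a}$, where each vector $\ket{\psi_a}$ is supported on strings of weight at most $j$. The real and imaginary parts of $\braket{\psi_a}{v_z}$ are polynomials of degree at most $j$ in $s$. Hence $f=\sum_lP_l^2$ for real polynomials $P_l$ of degree at most $j$. With norms taken in $s$,
\begin{align}
\|f\|_p\le\sum_l\|P_l\|_{2p}^2\le(2p-1)^j\sum_l\|P_l\|_2^2=(2p-1)^j\Tr H\,,
\end{align}
because $\E_s\ketbra{v_z}=I$. The bound does not depend on $\zeta$, and $\Tr H=\E_zf$. Averaging its $p$-th power over $\zeta$ completes the proof.
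\end{proof}

\end{document}
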